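\documentclass[12pt]{article}

\title{Integration of subdifferentials of set-valued convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\pend}{\hfill $\square$ \medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\bvp}{\overline{\varphi}}
\newcommand{\bs}{\backslash}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[1]{\langle #1 \rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gr}{graph}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
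\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\maketitle

\begin{abstract}
Rockafellar's theorem states that a closed convex function is determined by its subdifferential up to a constant. It is studied here for closed convex proper set-valued functions between Banach spaces, with the subdifferential of Hamel and Schrage and an arbitrary closed ordering cone $C$. The theorem is proven, up to a closure, for functions with $C$-bounded values which have a common domain or are locally $C$-bounded. The main tool is a one-sided Br{\o}ndsted--Rockafellar theorem for functions with $C$-bounded values. For locally $C$-bounded functions, the closure can always be omitted if, and only if, the completion of the image space in its order seminorm is reflexive. Without boundedness, the theorem holds if, and only if, the pre-image space or the dual cone is finite dimensional. For Mordukhovich's coderivative, collected over the points of each value, it fails already for locally $C$-bounded functions of one real variable.
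\end{abstract}

\section{Introduction}

Two proper closed convex functions on a Banach space with the same subdifferential differ by a constant. This is due to Rockafellar \cite{Rockafellar70} and, for Hilbert spaces, to Moreau \cite{Moreau65}. We examine how far the theorem extends to the subdifferential $\partial_{z^*}f$ of a set-valued convex function introduced by Hamel and Schrage \cite{HS}. Their theory aims at reproducing scalar convex analysis without restrictions on the ordering cone $C$, see also the survey \cite{Survey}. Their max-formula provides subgradients where a scalarization is continuous. In infinite dimensions there may be no such point, and it is then unclear how much of $f$ the subdifferential retains.

Two reductions to the scalar theorem suggest themselves, and neither works. The first is to treat each weight $z^*$ separately. But the scalarizations of a closed function need not be lower semi-continuous, and they can be positive without having a single subgradient (example \ref{ExCuts}, remark \ref{RemNowhere}). The second is to use the normal cones of the graph, or the full subdifferential of the associated saddle function as in \cite{RockafellarSaddle}. These objects record the point $z \in f(x)$ at which the graph is supported. The subdifferential of \cite{HS} discards this point, which makes it insensitive to the addition of a constant bounded set. Later work on integration and determination, such as \cite{ThibaultZagrodny95}, \cite{DMS} and \cite{CHL}, concerns extended real-valued functions. We are not aware of an earlier integration theorem for the subdifferential of \cite{HS}.

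The Br{\o}ndsted--Rockafellar theorem \cite{BR65}, applied to the graph, yields subgradients after a small change of the weight. Such changes also appear in sequential subdifferential calculus \cite{Thibault97}. Their direction is not controlled, however, and a scalarization can jump under them. We show that, for functions with $C$-bounded values, the change can be taken from the dual cone (theorem \ref{ThmBR}). The proof accumulates small perturbations, an idea taken from the principle of Borwein and Preiss \cite{BorweinPreiss87}. Unlike there, the iterates need not converge in the image space. The limit is thus a subgradient which may belong to no point of the graph, and the definition in \cite{HS} admits just such subgradients.

This leads to the main result, theorem \ref{ThmMain}. Let $f$ and $g$ be closed convex proper functions between Banach spaces with $C$-bounded values, and assume that $\dom f \subseteq \dom g$ or that $g$ is locally $C$-bounded. If the subdifferential of $f$ is contained in that of $g$, then $f$ and $g$ differ by a constant, up to a closure. Closed convex vector-valued functions with a common domain are covered, whatever the cone. No interior point, continuity or compactness is required.

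We also determine the limits of this result. For locally $C$-bounded functions, the closure is always superfluous exactly when a certain completion of the image space is reflexive (theorem \ref{ThmPointwise}). For arbitrary closed convex proper functions, equality of the subdifferentials suffices exactly when the pre-image space or the dual cone is finite dimensional (theorem \ref{ThmClass}). Finally, \cite{HS} presents the subdifferential as a slight extension of Mordukhovich's coderivative \cite{Mordukhovich06}. The extension turns out to be essential: with the subgradients coming from the coderivative alone, theorems \ref{ThmBR} and \ref{ThmMain} are both false (example \ref{ExCoder}).

Section \ref{SecPre} fixes the setting. Sections \ref{SecBR} and \ref{SecInt} are devoted to the variational principle and the integration theorems. Section \ref{SecSharp} deals with coderivatives and unbounded values, and section \ref{SecOpt} gives an application to set optimization.

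\section{Preliminaries}
\label{SecPre}

\subsection{Image spaces}

Throughout, $X \neq \{0\}$ and $Z$ are real Banach spaces, and $C \neq Z$ is a closed convex cone in $Z$. Closed unit balls are denoted by $B_X$, $B_{Z^*}$ and so on. We put
\[
C^- = \{z^* \in Z^* \mid \forall z \in C \colon z^*(z) \leq 0\}, \qquad Q = C^- \cap B_{Z^*},
\]
and write $\dim C^-$ for the dimension of the linear hull of $C^-$. As in \cite{HS}, the image space is $\G(Z,C) = \{A \subseteq Z \mid A = \cl\co(A + C)\}$ with $A \oplus B = \cl(A+B)$. The infimum of a family of sets is the closed convex hull of its union.

The function
\[
d(z) = \dist(z, C) = \max_{z^* \in Q} z^*(z)
\]
is sublinear and continuous. A set is called \emph{$C$-bounded} if $d$ is bounded on it, that is, if it lies in $rB_Z + C$ for some $r > 0$.

The \emph{order seminorm} is $|z|_C = \max\{d(z), d(-z)\}$. This is the supremum norm of $z$ as a function on the weak$^*$ compact set $Q$. Let $Z_C$ be the uniform closure of these functions in the space of continuous functions on $Q$. If $C$ is normal, for instance $C = \{0\}$, then $|\cdot|_C$ is an equivalent norm and $Z_C$ is isomorphic to $Z$.

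\subsection{Scalarizations and subdifferentials}

Let $\Gamma = \Gamma(X,Z,C)$ be the set of closed convex proper functions $f \colon X \to \G(Z,C)$. This means that $\gr f = \{(x,z) \mid z \in f(x)\}$ is non-empty, closed and convex, and that no value equals $Z$. We set $\dom f = \{x \mid f(x) \neq \emptyset\}$ and
\[
\rho_f(x) = \sup_{z \in f(x)} d(z),
\]
with $\rho_f = 0$ outside $\dom f$. Thus, $f$ has $C$-bounded values if $\rho_f$ is finite. We call $f$ \emph{locally $C$-bounded} if $\rho_f$ is bounded near some point of $\dom f$. Translating $f$ so that $0 \in f(0)$, we get from convexity
\begin{equation}\label{EqScale}
\rho_f(x) \leq s\,\rho_f(x/s) \quad \text{for } s \geq 1.
\end{equation}
Hence a locally $C$-bounded function satisfies $\rho_f(x) \leq N(1 + \|x\|)$ for some $N$ and all $x$.

For $x^* \in X^*$ and $z^* \in Z^*$ let
\[
\vp_{f,z^*}(x) = \inf_{z \in f(x)} -z^*(z), \qquad
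\sigma_f(x^*,z^*) = \sup_{(x,z) \in \gr f}\big(x^*(x) + z^*(z)\big).
\]
The lower semi-continuous (l.s.c.) hull of the scalarization $\vp_{f,z^*}$ is denoted by $\bvp_{f,z^*}$. Both functions have the conjugate $\sigma_f(\cdot,z^*)$. Therefore,
\[
W_f = \{z^* \mid \bvp_{f,z^*} \text{ is proper}\} = \{z^* \mid \exists x^* \colon \sigma_f(x^*,z^*) < +\infty\}
\]
is a convex cone with $0 \in W_f \subseteq C^-$. Separating $\gr f$ from a point $(x,z)$ with $x \in \dom f$, $z \notin f(x)$ shows $W_f \neq \{0\}$. If $f$ has $C$-bounded values, then
\begin{equation}\label{EqOneSided}
\vp_{f,z^*+h}(x) \geq \vp_{f,z^*}(x) - \|h\|\rho_f(x) \quad \text{for } z^*, h \in C^-.
\end{equation}

In \cite{HS}, the subdifferential $\partial_{z^*}f(x)$, $z^* \in C^-\bs\{0\}$, is defined through a set-valued directional derivative and shown to coincide with $\partial\vp_{f,z^*}(x)$. We only use this description:
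\[
x^* \in \partial_{z^*}f(x) \quad \Leftrightarrow \quad \sigma_f(x^*,z^*) = x^*(x) - \vp_{f,z^*}(x) \in \R.
\]
Let $D_{z^*}f(x)$ be the union of the coderivatives $\hat D^*f(x,z)(-z^*)$ over $z \in f(x)$. By \cite[Section 4]{HS}, it equals $\partial_{z^*}f(x)$ if the infimum defining $\vp_{f,z^*}(x)$ is attained, and it is empty otherwise. We write $\partial f \subseteq \partial g$ if $\partial_{z^*}f(x) \subseteq \partial_{z^*}g(x)$ for all $x \in X$ and $z^* \in C^-\bs\{0\}$. The formulas $\partial f = \partial g$, $Df = Dg$ and $Df \subseteq \partial g$ are read in the same way.

The following facts are due to \cite{BR65} and \cite{Rockafellar70}.

\medskip\noindent
(R) \emph{If $\phi_1, \phi_2 \colon X \to \R \cup \{+\infty\}$ are proper, convex and l.s.c., then $\phi_1$ has a subgradient at some point. If $\partial\phi_1(x) \subseteq \partial\phi_2(x)$ for all $x \in X$, then $\phi_2 = \phi_1 + r$ for some $r \in \R$.}

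\begin{example}\label{ExCuts}\rm
Let $Z = c$ be the space of convergent sequences, ordered by the cone $c_+$ of non-negative ones. For convex functions $a_n \colon \R \to \R$ let
\[
f_a(t) = \{\zeta \in c \mid \forall n \colon \zeta_n \geq a_n(t)\}.
\]
The graph is closed and convex, and $t \in \dom f_a$ if, and only if, $\sup_n a_n(t) < +\infty$. A positive functional on $c$ has the form $\mu(\zeta) = \mu_\infty\lim\zeta + \sum_n \mu_n\zeta_n$ with summable non-negative coefficients. On $\dom f_a$, with $0 \cdot (-\infty) = 0$,
\begin{equation}\label{EqCuts}
\vp_{f_a,-\mu}(t) = \mu_\infty \limsup_n a_n(t) + \sum_n \mu_n a_n(t).
\end{equation}
Here, ``$\geq$'' is obvious. For ``$\leq$'', take $\zeta_n = a_n(t)$ for $n \leq N$ and $\zeta_n = \sup_{k > N}a_k(t)$ for $n > N$, and let $N \to \infty$. If $a_n(t) = \max\{1 - nt, 0\}$ and $\mu = \lim$, the scalarization equals $1$ at $t = 0$ and $0$ for $t > 0$. So it is not l.s.c.
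\end{example}

\subsection{Functions which differ by a constant}

Since sets cannot be subtracted, we start from the equation $\phi_1(x_1) + \phi_2(x_2) = \phi_1(x_2) + \phi_2(x_1)$, which characterizes pairs of proper scalar functions differing by a constant.

\begin{definition}\label{DefConst}
Two functions $f, g \in \Gamma$ are said to differ by a constant if the closure of the graph of $(x_1,x_2) \mapsto f(x_1) \oplus g(x_2)$ is invariant under the interchange of $x_1$ and $x_2$.
\end{definition}

\begin{proposition}\label{PropConst}
For $f, g \in \Gamma$, the following statements are equivalent:

(a) $f$ and $g$ differ by a constant.

(b) For all $x_1^*, x_2^* \in X^*$ and $z^* \in Z^*$,
\begin{equation}\label{EqSym}
\sigma_f(x_1^*,z^*) + \sigma_g(x_2^*,z^*) = \sigma_f(x_2^*,z^*) + \sigma_g(x_1^*,z^*).
\end{equation}

(c) $\cl\dom f = \cl\dom g$, and for each $z^* \in (W_f \cap W_g)\bs\{0\}$ there is $r(z^*) \in \R$ with $\bvp_{g,z^*} = \bvp_{f,z^*} + r(z^*)$.

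\noindent If $f$ and $g$ are locally $C$-bounded, these are also equivalent to

(d) There are non-empty $C$-bounded sets $A, B \in \G(Z,C)$ such that the graphs of $f \oplus B$ and $g \oplus A$ have the same closure.
\end{proposition}

{\sc Proof.} The left hand side of \eqref{EqSym} is the support function of the graph in definition \ref{DefConst}, so (a) and (b) are equivalent. If $z^* \notin W_f \cap W_g$, both sides are $+\infty$. Otherwise, \eqref{EqSym} says that $\sigma_g(\cdot,z^*)$ is $\sigma_f(\cdot,z^*)$ plus a real number. Conjugation turns this into (c), where the condition on the domains corresponds to $z^* = 0$.

Let $f$ and $g$ be locally $C$-bounded. Then $W_f = W_g = C^-$, and (d) means
\[
\sigma_f(x^*,z^*) + \sup_B z^* = \sigma_g(x^*,z^*) + \sup_A z^* \quad \text{on } X^* \times C^-.
\]
This implies (b). Conversely, assume (c), take an open ball $U$ meeting $\dom f$, and put $A = \inf_{x \in U} f(x)$, $B = \inf_{x \in U} g(x)$. A function and its l.s.c.\ hull have the same infimum over $U$. Hence $\sup_B z^* = \sup_A z^* - r(z^*)$, where $r(0) = 0$. Since also $\sigma_g(\cdot,z^*) = \sigma_f(\cdot,z^*) - r(z^*)$, (d) follows. \pend

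\section{A one-sided Br{\o}ndsted--Rockafellar theorem}
\label{SecBR}

The first lemma is a substitute for convergence in the image space. It applies to sequences which decrease up to summable errors.

\begin{lemma}\label{LemChain}
Let $f \in \Gamma$ and $(x_j,z_j) \in \gr f$ with $x_j \to x$ and $\sum_j d(z_j - z_{j+1}) < +\infty$. Then $x \in \dom f$ and
\[
\forall j \colon \quad \dist(z_j, f(x)) \leq \sum_{l \geq j} d(z_l - z_{l+1}).
\]
\end{lemma}

{\sc Proof.} Given $\eta > 0$, write $z_l - z_{l+1} = c_l + r_l$ with $c_l \in C$ and $\|r_l\| \leq d(z_l - z_{l+1}) + 2^{-l}\eta$. For $i > j$ we have $z_j - \sum_{l=j}^{i-1} r_l \in z_i + C \subseteq f(x_i)$. As the graph is closed, $z_j - \sum_{l \geq j} r_l \in f(x)$. Let $\eta \downarrow 0$. \pend

\begin{theorem}\label{ThmBR}
Let $f \in \Gamma$ have $C$-bounded values. Let $(x_0,z_0) \in \gr f$, $x_0^* \in X^*$, $z_0^* \in C^-\bs\{0\}$ and $\eps > 0$ satisfy
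\[
\sigma_f(x_0^*,z_0^*) - x_0^*(x_0) - z_0^*(z_0) < \eps,
\]
and let $\alpha > 0$, $0 < \beta < \|z_0^*\|$. Then there are $x \in \dom f$,
\[
x^* \in x_0^* + \alpha B_{X^*} \quad \text{and} \quad z^* \in z_0^* + \beta Q
\]
such that $x^* \in \partial_{z^*}f(x)$ and $\alpha\|x - x_0\| + \beta\dist(z_0, f(x)) \leq \eps$.
\end{theorem}

{\sc Proof.} Let $K = \gr f$ and $P = \alpha B_{X^*} \times \beta Q$. Then $P$ is the set of continuous linear minorants of the sublinear function $\pi(x,z) = \alpha\|x\| + \beta d(z)$. Put $k_0 = (x_0,z_0)$, $\omega_0 = (x_0^*,z_0^*)$ and $\delta_0 = \sigma_f(\omega_0) - \omega_0(k_0)$. Choose $\lambda_j > 0$ with $\sum_{j \geq 0}\lambda_j = 1$ and $\delta_0/\lambda_0 < \eps$. Then choose $\delta_1, \delta_2, \ldots > 0$ so small that
\[
\sum_{j \geq 0}\frac{\delta_j + \delta_{j+1}}{\lambda_j} \leq \eps.
\]
We construct $k_j = (x_j,z_j) \in K$ and $\nu_j \in P$ such that, with $\omega_{j+1} = \omega_j + \lambda_j\nu_j$,
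\begin{equation}\label{EqIter}
\sigma_f(\omega_j) - \omega_j(k_j) \leq \delta_j, \qquad \lambda_j\pi(k_j - k_{j+1}) \leq \delta_j + \delta_{j+1}.
\end{equation}

Suppose that $k_j$ and $\omega_j$ satisfy the first inequality. The number
\[
m = \sup_{k \in K}\big[\omega_j(k) - \lambda_j\pi(k_j - k)\big]
\]
lies between $\omega_j(k_j)$ and $\sigma_f(\omega_j)$. On the convex set $K$, the affine function $\omega_j - m$ is below the continuous convex function $\lambda_j\pi(k_j - \cdot)$. The Hahn--Banach sandwich theorem gives $\nu_j \in P$ with $\omega_j(k) - m \leq \lambda_j\nu_j(k_j - k)$ on $K$, that is,
\[
\sigma_f(\omega_{j+1}) \leq m + \lambda_j\nu_j(k_j).
\]
Pick $k_{j+1} \in K$ with $\omega_j(k_{j+1}) - \lambda_j\pi(k_j - k_{j+1}) \geq m - \delta_{j+1}$. Since $\omega_j(k_{j+1}) - m \leq \delta_j$, the second inequality in \eqref{EqIter} holds. Since $\nu_j \leq \pi$,
\[
\omega_{j+1}(k_{j+1}) = \omega_j(k_{j+1}) - \lambda_j\nu_j(k_j - k_{j+1}) + \lambda_j\nu_j(k_j) \geq m - \delta_{j+1} + \lambda_j\nu_j(k_j),
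\]
which yields the first inequality for $j+1$.

By \eqref{EqIter}, $\sum_j \pi(k_j - k_{j+1}) \leq \eps$. So $x_j$ converges to some $x$. Lemma \ref{LemChain} gives $x \in \dom f$, the asserted estimate, and $\dist(z_j,f(x)) \to 0$. The $\omega_j$ converge in norm to some $\omega = (x^*,z^*) \in \omega_0 + P$.

The sequence $(k_j)$ may be unbounded. Still, sublinearity gives $\pi(-k_j) \leq \pi(-k_0) + \eps$, and therefore
\[
\omega_j(k_j) - \omega(k_j) = \sum_{l \geq j}\lambda_l\nu_l(-k_j) \leq \big(\pi(-k_0) + \eps\big)\sum_{l \geq j}\lambda_l \to 0.
\]
Using the lower semi-continuity of $\sigma_f$, \eqref{EqIter} and $\dist(z_j,f(x)) \to 0$, we obtain
\[
\sigma_f(\omega) \leq \liminf_j \omega_j(k_j) \leq \liminf_j \omega(k_j) \leq x^*(x) - \vp_{f,z^*}(x).
\]
The right hand side is finite since $f(x)$ is $C$-bounded. Hence $x^* \in \partial_{z^*}f(x)$. \pend

\section{Integration of $\G(Z,C)$-valued functions}
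\label{SecInt}

In order to use \eqref{EqOneSided} for a function $g$ at points which theorem \ref{ThmBR} produces for $f$, we need a uniform boundedness principle. It is proven by the method of convex series, compare \cite{Jameson72}.

\begin{lemma}\label{LemGrowth}
Let $f, g \in \Gamma$ with $\dom f \subseteq \dom g$, and let $g$ have $C$-bounded values. Then there is $N > 0$ such that
\begin{equation}\label{EqGrowth}
\forall x \in \dom f \colon \quad \rho_g(x) \leq N\big(1 + \|x\| + \dist(0,f(x))\big).
\end{equation}
\end{lemma}

{\sc Proof.} After translations, $0 \in f(0) \cap g(0)$. Let $S_f = \{x \in B_X \mid f(x) \cap B_Z \neq \emptyset\}$, and define $S_g$ likewise. If $z \in f(x)$ and $s = \max\{1, \|x\|, \|z\|\}$, then $x/s \in S_f$. By \eqref{EqScale} it suffices to bound $\rho_g$ on $S_f$.

First, $\rho_g$ has a bound $N_0$ on $S_g$. Otherwise there are $x_n \in B_X$ and $z_n, w_n \in g(x_n)$, $n \geq 1$, with $\|z_n\| \leq 1$ and $d(w_n) \geq 4^n$. The value of $g$ at $\sum_i 2^{-i}x_i$ contains all the points $2^{-n}w_n + \sum_{i \neq n}2^{-i}z_i$. Their distances from $C$ are at least $2^n - 1$, a contradiction.

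The set $S_f - S_f$ is bounded, symmetric and stable under countable convex combinations. Its gauge therefore makes its linear hull $E_f$ a Banach space which is continuously embedded in $X$. The same holds for $E_g$, and $S_f \subseteq \dom g \subseteq E_g$. By the closed graph theorem, the inclusion $E_f \subseteq E_g$ is continuous. So there is $R > 0$ with $S_f \subseteq R(S_g - S_g)$.

Let $x \in S_f$ and $w \in g(x)$. Write $x = R(x^+ - x^-)$ with $x^\pm \in S_g$, and take $z^- \in g(x^-) \cap B_Z$. By convexity,
\[
\frac{w + Rz^-}{R+1} \in g\Big(\frac{R}{R+1}x^+\Big) \quad \text{and} \quad \frac{R}{R+1}x^+ \in S_g.
\]
Hence $d(w) \leq (R+1)N_0 + R$. \pend

We can now prove the set-valued version of Rockafellar's theorem.

\begin{theorem}\label{ThmMain}
Let $f, g \in \Gamma$ have $C$-bounded values. Assume that $\dom f \subseteq \dom g$ or that $g$ is locally $C$-bounded. If $\partial f \subseteq \partial g$, then $f$ and $g$ differ by a constant.
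\end{theorem}

{\sc Proof.} Under either assumption, \eqref{EqGrowth} holds. We verify proposition \ref{PropConst} (c). Fix $z^* \in (W_f \cap W_g)\bs\{0\}$ and let $x^* \in \partial\bvp_{f,z^*}(x)$, so that $\sigma_f(x^*,z^*) = x^*(x) - \bvp_{f,z^*}(x)$. By definition of the l.s.c.\ hull, there are $(u_n,v_n) \in \gr f$ with
\[
u_n \to x, \qquad \sigma_f(x^*,z^*) - x^*(u_n) - z^*(v_n) < n^{-2}.
\]
Apply theorem \ref{ThmBR} with $\eps = n^{-2}$, $\alpha = 1/n$ and a number $\beta_n \in (0,\|z^*\|)$ satisfying $\beta_n(1 + \|v_n\|) \leq 1/n$. We obtain $x_n^* \in \partial_{z_n^*}f(x_n)$ with
\[
x_n \to x, \quad x_n^* \to x^*, \quad z_n^* \in z^* + \beta_nQ, \quad \beta_n\dist(0,f(x_n)) \leq 2/n.
\]
By \eqref{EqGrowth}, $\beta_n\rho_g(x_n) \to 0$. Since $x_n^* \in \partial_{z_n^*}g(x_n)$, inequality \eqref{EqOneSided} gives
\[
\sigma_g(x_n^*,z_n^*) = x_n^*(x_n) - \vp_{g,z_n^*}(x_n) \leq x_n^*(x_n) - \bvp_{g,z^*}(x_n) + \beta_n\rho_g(x_n).
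\]
Both $\sigma_g$ and $\bvp_{g,z^*}$ are l.s.c., so $\sigma_g(x^*,z^*) \leq x^*(x) - \bvp_{g,z^*}(x)$. This means $x^* \in \partial\bvp_{g,z^*}(x)$. Now (R) shows $\bvp_{g,z^*} = \bvp_{f,z^*} + r(z^*)$ for some $r(z^*) \in \R$.

It remains to compare the domains. Since $W_f \neq \{0\}$, theorem \ref{ThmBR} provides $z^* \neq 0$ and $x$ with $\emptyset \neq \partial_{z^*}f(x) \subseteq \partial_{z^*}g(x)$. Then $z^* \in W_f \cap W_g$, so $\bvp_{f,z^*}$ and $\bvp_{g,z^*}$ have the same domain. Its closure equals both $\cl\dom f$ and $\cl\dom g$. \pend

Whether the closure in definition \ref{DefConst} is needed depends only on the ordered image space.

\begin{theorem}\label{ThmPointwise}
The following statements are equivalent:

(a) $Z_C$ is reflexive.

(b) All locally $C$-bounded $f, g \in \Gamma$ with $\partial f \subseteq \partial g$ satisfy
\begin{equation}\label{EqPointwise}
\forall x_1, x_2 \in X \colon \quad f(x_1) \oplus g(x_2) = f(x_2) \oplus g(x_1).
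\end{equation}

(c) All locally $C$-bounded $f, g \in \Gamma$ with $\partial f = \partial g$ satisfy \eqref{EqPointwise}.
\end{theorem}

{\sc Proof.} (a) $\Rightarrow$ (b): By theorem \ref{ThmMain}, it is enough to show that the graph of $(x_1,x_2) \mapsto f(x_1) \oplus g(x_2)$ is closed. Let $z_n \in f(x_n)$ and $w_n \in g(y_n)$ with $x_n \to x$, $y_n \to y$ and $z_n + w_n \to z$. The sequences $d(z_n)$ and $d(w_n)$ are bounded, and $d(-z_n) \leq d(w_n) + \|z_n + w_n\|$. So $(z_n)$ is bounded in $Z_C$.

By reflexivity and Mazur's lemma, suitable convex combinations of its tails converge in $Z_C$. Applying the same combinations to all four sequences, we may assume that $(z_n)$ is a Cauchy sequence for $|\cdot|_C$. Then so is $(w_n)$. Along a subsequence, both have summable increments. Lemma \ref{LemChain} gives $\dist(z_n,f(x)) \to 0$ and $\dist(w_n,g(y)) \to 0$, hence $z \in f(x) \oplus g(y)$.

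(b) $\Rightarrow$ (c) is trivial.

(c) $\Rightarrow$ (a): Suppose that $Z_C$ is not reflexive. It suffices to construct a counterexample on $\R$, since it can be composed with a non-zero functional on $X$. By Grothendieck's criterion \cite{Grothendieck52}, a bounded set of continuous functions on a compact space is relatively weakly compact if iterated limits along sequences of functions and of points agree whenever both exist. Hence, after a change of sign if necessary, there are $z_n \in Z$ with $|z_n|_C \leq 1$ and $z_k^* \in Q$ such that
\[
a := \lim_k\lim_n z_k^*(z_n) < \lim_n\lim_k z_k^*(z_n).
\]
Let $z_0^* \in Q$ be a weak$^*$ cluster point of $(z_k^*)$. Dropping finitely many $z_n$, we have $\inf_n z_0^*(z_n) > a$. Put $B = \cl\co\bigcup_n (C - z_n)$ and define $f$, $g$ by
\begin{align*}
\gr f &= \cl\co\big\{(t,z) \mid \exists n \colon t \geq 1/n, \; z \in z_n + \sqrt{t}\,B_Z + C\big\}, \\
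\gr g &= \cl\big(\gr f + \{0\} \times B\big).
\end{align*}
Both functions are empty for $t < 0$, and $d(z) \leq 2 + \sqrt{t}$ on both graphs. So they are locally $C$-bounded elements of $\Gamma$.

Let $z^* \in C^-$ and $s(z^*) = \limsup_n z^*(z_n)$. On $(0,+\infty)$, the function $\vp_{f,z^*}$ is finite and convex, hence continuous. Consequently,
\begin{equation}\label{EqPos}
\vp_{g,z^*}(t) + \sup_B z^* = \vp_{f,z^*}(t) \leq -s(z^*) - \sqrt{t}\,\|z^*\| \quad \text{for } t > 0.
\end{equation}
For each $\eta > 0$ there is $N \geq 0$ with $z^*(z_n) \leq s(z^*) + \eta + N/n$ for all $n$. Then $z^*(z) \leq s(z^*) + \eta + Nt + \sqrt{t}\,\|z^*\|$ on $\gr f$, since the right hand side is concave and continuous in $t$. It follows that
\begin{equation}\label{EqZero}
\vp_{f,z^*}(0) \geq -s(z^*), \qquad \vp_{g,z^*}(0) + \sup_B z^* \geq -s(z^*).
\end{equation}
For $z^* \neq 0$, \eqref{EqPos} and \eqref{EqZero} show that neither function has a subgradient at $0$, and \eqref{EqPos} shows that the subgradients agree for $t > 0$. Thus $\partial f = \partial g$.

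If $z \in f(0)$, then $z_k^*(z) \leq s(z_k^*) \to a$, so $z_0^*(z) \leq a$. By \eqref{EqPos}, the supremum of $z_0^*$ over $f(0) \oplus g(1)$ is at most
\[
a + \sup_{f(1)} z_0^* - \inf_n z_0^*(z_n) < \sup_{f(1)} z_0^*.
\]
On the other hand, $0 \in g(1/n)$ for all $n$. So $0 \in g(0)$ and $f(1) \subseteq f(1) \oplus g(0)$. Hence \eqref{EqPointwise} fails. \pend

If $C$ is pointed and $f = F + C$, $g = G + C$ come from vector-valued functions, then \eqref{EqPointwise} says that the domains agree and $G - F$ is a constant vector.

\section{Coderivatives and unbounded values}
\label{SecSharp}

The examples of this section are built in model spaces and moved to general ones by the following lemma. The scaling argument in its proof goes back to Erd\H{o}s and Straus \cite{ErdosStraus53}.

\begin{lemma}\label{LemTransfer}
(a) Every infinite dimensional Banach space admits an injective continuous linear operator from $\ell_2$ into it.

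(b) If $\dim C^- = \infty$, there is a continuous linear $L \colon Z \to \R \times \ell_2$ with dense range which maps $C$ into $\{(\tau,w) \mid \tau \geq \|w\|\}$.

(c) Let $L \colon Z \to Z_0$ be continuous and linear with dense range, and let $L(C) \subseteq C_0$, where $C_0 \neq Z_0$ is a closed convex cone with interior points. If $f \in \Gamma(X,Z_0,C_0)$, then $\tilde f(x) = L^{-1}(f(x))$ defines an element of $\Gamma(X,Z,C)$ with the same domain, and $\vp_{\tilde f,L^*p} = \vp_{f,p}$ for all $p \in Z_0^*$. If $z^*$ is not in the range of $L^*$, then $\vp_{\tilde f,z^*} = -\infty$ on $\dom f$.
\end{lemma}

{\sc Proof.} Let $(e_n)$ be linearly independent in a Banach space, and let $\kappa_N > 0$ be the largest number with $\kappa_N\max_{n \leq N}|\gamma_n| \leq \|\sum_{n \leq N}\gamma_ne_n\|$ for all scalars $\gamma_n$. Multiplying the $e_n$ one after another by small positive numbers, we achieve $\sum_{n > N}\|e_n\| \leq \kappa_N/N$ for all $N$. If now $\sum_n\gamma_ne_n = 0$ with $|\gamma_n| \leq 1$, then $\max_{n \leq N}|\gamma_n| \leq 1/N$ for all $N$, so $\gamma = 0$. This proves (a).

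For (b), take such a sequence in $-C^-$ and put $Lz = (\sum_n e_n(z), (e_n(z))_n)$. The adjoint $(\theta,p) \mapsto \sum_n(\theta + p_n)e_n$ is injective, so the range is dense.

In (c), each non-empty $f(x)$ has interior points, so $L(\tilde f(x))$ is dense in $f(x)$. This gives all claims but the last. If $z^*$ is bounded above on $\tilde f(x) \neq \emptyset$, then it is bounded on $L^{-1}(B_{Z_0})$. Hence it factors continuously through $L$. \pend

\begin{example}\label{ExCoder}\rm
Let $\dim C^- = \infty$. Compose the operator of lemma \ref{LemTransfer} (b) with
\[
E_0 \colon \R \times \ell_2 \to c, \qquad E_0(\tau,w) = (\tau + w_n/n)_n.
\]
The result $E \colon Z \to c$ has dense range and maps $C$ into $c_+$. With the notation of example \ref{ExCuts}, let
\[
a_n(t) = (-1)^nt + 1/n, \qquad f(t) = E^{-1}(f_a(t)).
\]
We claim that $D_{z^*}f(t)$ does not depend on $t$.

By lemma \ref{LemTransfer} (c), only weights $z^* = -E^*\mu$ with $\mu \geq 0$ matter. If $z \in f(t)$ and $\zeta = Ez = E_0(\tau,w)$, then $\tau \geq (-1)^nt + (1 - w_n)/n$ for all $n$. Since $w_n \to 0$,
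\[
\lim\zeta = \tau > |t| = \limsup_n a_n(t).
\]
By \eqref{EqCuts}, the infimum defining $\vp_{f,z^*}(t)$ can thus be attained only if $\mu_\infty = 0$ and $\mu_n = 0$ for all $n$ beyond some $N$.

In that case it is attained. Indeed, the $\zeta \in c$ with $\zeta_n = a_n(t)$ for $n \leq N$ and $\inf_{n > N}(\zeta_n - a_n(t)) > 0$ form a non-empty, relatively open subset of a closed affine subspace of finite codimension. Such a set meets the dense subspace $E(Z)$. So $D_{z^*}f(t) = \{\sum_n(-1)^n\mu_n\}$ for these weights, and $D_{z^*}f(t) = \emptyset$ for all others.

Consequently, $g(t) = f(t-1)$ satisfies $Df = Dg$. But for $z_0^* = -E^*\lim$, the scalarizations are $|t|$ and $|t-1|$. So $f$ and $g$ do not differ by a constant.

The same argument applies to $Z = \R \times \ell_2$, $E = E_0$ and $C = E_0^{-1}(c_+)$. In this Hilbert space, $f(t) \subseteq C - (|t|,0)$, so $f$ and $g$ are locally $C$-bounded with domain $\R$. Hence theorem \ref{ThmMain} fails for $D$ in place of $\partial$. So does theorem \ref{ThmBR}, since each weight in $z_0^* + C^-$ has $\mu_\infty \geq 1$.
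\end{example}

\begin{example}\label{ExIncl}\rm
Let $\dim C^- = \infty$, keep $E$, and put $f(t) = E^{-1}(f_a(t))$ with $a_n(t) = n - n^2t$. Then $\dom f = (0,+\infty)$. By \eqref{EqCuts} and lemma \ref{LemTransfer} (c), each scalarization is either affine or identically $-\infty$ on this interval. So $g(t) = f(t+1)$ satisfies $\partial f \subseteq \partial g$, although $\cl\dom f \neq \cl\dom g$.
\end{example}

In the next example the domains and the subdifferentials are equal. Nevertheless, for one weight the difference of the scalarizations is not even constant on the set where subgradients exist.

\begin{example}\label{ExMain}\rm
Let $\dim X = \infty$, $Z_0 = \R \times \ell_2 \times \ell_2$ and $C_0 = \{(\tau,u,w) \mid \tau \geq \|(u,w)\|\}$.

\emph{An auxiliary function.} Let $\Lambda$ be the diagonal operator on $\ell_2$ with entries $2^{-n}$, and let $\mathcal R$ be its range. Then $b = (2^{-n})_n \notin \mathcal R$. Let $b^n \in b + \mathcal R$ arise from $b$ by replacing the first $n$ entries by $0$. On $\R \times \ell_2$, define the Lipschitz convex function
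\[
\psi(t,\xi) = \max\Big\{|t| - 1, \; \sup_{n \geq 1}\big(1/n + \ip{b^n,\xi}\big)\Big\}.
\]
Since $\|b^n\| \leq 2^{-n}$, the supremum is positive, while its terms tend to $0$ uniformly on bounded sets. So it is locally a maximum of finitely many terms. The entry $|t| - 1$ is not active if $|t| \leq 1$. Therefore,
\begin{equation}\label{EqPsi}
\partial\psi(t,\xi) \subseteq \R \times (\R b + \mathcal R), \quad \text{and} \quad
\partial\psi(t,\xi) \subseteq \R \times (b + \mathcal R) \text{ if } |t| \leq 1.
\end{equation}

\emph{The functions.} Choose $\ell \in X^*$ and $e \in X$ with $\ell(e) = 1$, and an injective operator $J_0 \colon \ell_2 \to \ker\ell$ by lemma \ref{LemTransfer} (a). Then $J(t,\xi) = te + J_0\Lambda\xi$ is injective, and $J^*$ maps into $\R \times \mathcal R$. Let $A(t,\xi)$ be the set of all $(\tau,u,w) \in Z_0$ with
\[
\|u - \xi\| \leq 1, \quad \|\Lambda w\| \leq 1, \quad |\ip{b,w}| \leq 1, \quad \tau \geq \psi(t,\xi) + |t - \ip{b,w}|.
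\]
With the automorphism $\Sigma(\tau,u,w) = (\tau - \ip{b,w}, u - w, w)$ of $Z_0$, put
\[
f(J(t,\xi)) = A(t,\xi) + C_0, \qquad g(J(t,\xi)) = \Sigma A(t,\xi) + C_0,
\]
and let $f$ and $g$ be empty outside the range of $J$.

Both graphs are convex, and $\tau \geq -1$ on all the sets $A(t,\xi)$ and $\Sigma A(t,\xi)$. Let $(J(t_i,\xi_i), \Sigma a_i + c_i)$ converge, where $a_i \in A(t_i,\xi_i)$ and $c_i \in C_0$. The first coordinates of the $c_i$ are bounded above. So $(c_i)$ is bounded, hence so is $(a_i)$, hence so is $(t_i,\xi_i)$. The graph of $A$ is closed and convex. Passing to weak limits along a subsequence shows that $\gr g$ is closed. The same argument applies to $f$. Thus $f, g \in \Gamma(X,Z_0,C_0)$.

\emph{The scalarizations.} Up to a positive factor, a non-zero weight in $C_0^-$ has the form $z^* = -(1,\eta,v)$. Then
\begin{align*}
\vp_{f,z^*}(J(t,\xi)) &= \psi(t,\xi) + \ip{\eta,\xi} - \|\eta\| + m(t,v), \\
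\vp_{g,z^*}(J(t,\xi)) &= \psi(t,\xi) + \ip{\eta,\xi} - \|\eta\| + m(t,v - \eta - b),
\end{align*}
where
\[
m(t,v) = \inf\big\{|t - \ip{b,w}| + \ip{v,w} \mid \|\Lambda w\| \leq 1, \; |\ip{b,w}| \leq 1\big\}.
\]
The operator $w \mapsto (\Lambda w, \ip{b,w})$ has the injective adjoint $(k,s) \mapsto \Lambda k + sb$, so its range is dense. As in lemma \ref{LemTransfer} (c), it follows that $m(t,v) = -\infty$ for $v \notin \R b + \mathcal R$, and
\[
m(t,\Lambda k + sb) = \chi(t,s) - \|k\|, \qquad \chi(t,s) = \min_{|r| \leq 1}\big(|t - r| + sr\big).
\]
Note that
\begin{equation}\label{EqChi}
\chi(t,s) = t - |s-1| \text{ for } t \geq 1, \qquad \chi(t,s) = -t - |s+1| \text{ for } t \leq -1.
\end{equation}

\emph{The subdifferentials are equal.} Let $x^*$ be a $z^*$-subgradient of $f$ or of $g$ at $J(t,\xi)$. Then one of the vectors $v$ and $v - \eta - b$ lies in $\R b + \mathcal R$. By the sum rule for continuous convex functions, $J^*x^* \in \partial\psi(t,\xi) + \R \times \{\eta\}$. Since $J^*x^* \in \R \times \mathcal R$, \eqref{EqPsi} yields $\theta \in \R$ with
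\[
\eta + b \in \theta b + \mathcal R, \quad \text{where } \theta = 0 \text{ if } |t| \leq 1.
\]
So both $v$ and $v - \eta - b$ lie in $\R b + \mathcal R$, with coefficients $s$ and $s - \theta$ of $b$. Hence $\vp_{f,z^*} \circ J$ and $\vp_{g,z^*} \circ J$ are both finite, and their difference is $\chi(\cdot,s) - \chi(\cdot,s-\theta)$ plus a constant. This difference is constant near $(t,\xi)$: for $|t| \leq 1$ because $\theta = 0$, and for $|t| > 1$ by \eqref{EqChi}. So $J^*x^*$ is a subgradient of both compositions, and $x^*$ is a $z^*$-subgradient of both $f$ and $g$. This proves $\partial f = \partial g$.

\emph{The difference is not constant.} Let $z^* = -(1,0,0)$. Then $\vp_{f,z^*}(J(t,\xi)) \geq 2(|t| - 1)$ with equality at $(\pm2,0)$. So $\pm2\ell \in \partial_{z^*}f(\pm2e) = \partial_{z^*}g(\pm2e)$. In particular, $z^* \in W_f \cap W_g$, and both scalarizations agree with their l.s.c.\ hulls at $\pm2e$. But \eqref{EqChi} gives
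\[
\vp_{f,z^*}(2e) = \vp_{f,z^*}(-2e) = 2, \qquad \vp_{g,z^*}(2e) = 1, \qquad \vp_{g,z^*}(-2e) = 3.
\]
\end{example}

These examples account for all cases in which integration fails on the whole of $\Gamma$.

\begin{theorem}\label{ThmClass}
(a) Any two $f, g \in \Gamma$ with $\partial f = \partial g$ differ by a constant if, and only if, $\dim X < \infty$ or $\dim C^- < \infty$.

(b) Any two $f, g \in \Gamma$ with $Df = Dg$ differ by a constant if, and only if, $\dim C^- < \infty$. The same is true with $\partial f \subseteq \partial g$ in place of $Df = Dg$.
\end{theorem}

{\sc Proof.} Necessity in (a) follows from example \ref{ExMain} and lemma \ref{LemTransfer} (b), (c), where $\ell_2 \times \ell_2$ is identified with $\ell_2$. Necessity in (b) follows from examples \ref{ExCoder} and \ref{ExIncl}, composed with a non-zero functional on $X$.

Let $\dim C^- < \infty$. We show that already $Df \subseteq \partial g$ suffices. Let $z^* \neq 0$ lie in the relative interior $\ri W_f$. Suppose that $z_n \in f(x_n)$, $x_n \to x$ and that $z^*(z_n)$ is bounded below. For small $h$ in the linear hull of $W_f$ we have $z^* \pm h \in W_f$, so $h(z_n)$ is bounded. Hence $(z_n)$ is bounded modulo the subspace annihilated by $W_f$. This subspace has finite codimension, and adding its elements leaves every value of $f$ invariant. So a subsequence converges, modulo this subspace, to a point of $f(x)$.

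Therefore, $\vp_{f,z^*}$ is l.s.c., and its defining infimum is attained on $\dom f$. We get $\partial\bvp_{f,z^*} = D_{z^*}f \subseteq \partial_{z^*}g$. By (R), $z^* \in W_g$ and $\sigma_g(\cdot,z^*)$ is $\sigma_f(\cdot,z^*)$ plus a real number. In particular, \eqref{EqSym} holds on $(\ri W_f)\bs\{0\}$, and there is $\bar\omega = (\bar x^*,\bar z^*)$ with $\bar z^* \in (\ri W_f)\bs\{0\}$ at which $\sigma_f$ and $\sigma_g$ are both finite.

For any $z^* \in W_f$ and small $t > 0$, we have $z^* + t\bar z^* \in (\ri W_f)\bs\{0\}$. As $\sigma_f$ is sublinear and l.s.c., $\sigma_f(\omega + t\bar\omega) \to \sigma_f(\omega)$ for $t \downarrow 0$ and every $\omega$, and likewise for $\sigma_g$. So \eqref{EqSym} holds on $W_f$. Outside $W_f$ it is trivial.

Finally, let $\dim X < \infty$ and $\partial f = \partial g$. For $z^* \in W_f\bs\{0\}$, the set $\partial_{z^*}f(x)$ is non-empty on $\ri\dom f$. So $\ri\dom f \subseteq \dom g$, and vice versa. Thus the domains have the same closure and the same relative interior. On the latter, the scalarizations for $z^* \in (W_f \cap W_g)\bs\{0\}$ have the same non-empty subdifferentials. Integration along segments shows that their difference is constant there. In finite dimensions, these values determine the l.s.c.\ hulls, and proposition \ref{PropConst} (c) follows. \pend

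\begin{remark}\label{RemNowhere}\rm
The weight in theorem \ref{ThmBR} cannot be kept fixed, even for vector-valued functions between Hilbert spaces. Let $X = \ell_2$, $Z = \R \times \ell_2$ and $C = \R_+ \times \{0\}$. Put $f(\Lambda\xi) = (\psi(0,\xi),\xi) + C$, and $f = \emptyset$ outside $\mathcal R$. Then $f \in \Gamma$, and the scalarization for $z^* = -(1,0)$ is positive. As in \eqref{EqPsi}, a subgradient $x^*$ would satisfy $\Lambda x^* \in b + \mathcal R$, which is impossible.
\end{remark}

We do not know whether theorem \ref{ThmMain} remains true for functions with $C$-bounded values if neither of its two alternative assumptions is made.

\section{$\G(Z,C)$-valued optimization problems}
\label{SecOpt}

A set $M \subseteq X$ is an \emph{infimizer} of $f$ if $\inf_{x \in M}f(x) = \inf_{x \in X}f(x)$, see \cite{HeydeLoehne11}. By separation, this holds if, and only if,
\begin{equation}\label{EqInfimizer}
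\forall z^* \in C^-\bs\{0\} \colon \quad \inf_{x \in M}\vp_{f,z^*}(x) = -\sigma_f(0,z^*).
\end{equation}
In \cite{HS}, infimizers are characterized by the subdifferential of an auxiliary function, the inf-translation of $f$ by $\co M$; see also \cite{HHV}. For locally $C$-bounded functions, theorem \ref{ThmBR} gives a condition on the subdifferential of $f$ itself.

\begin{corollary}\label{CorOpt}
Let $f \in \Gamma$ be locally $C$-bounded, and let $M \subseteq X$ be non-empty and bounded. The following statements are equivalent:

(a) $M + \eps B_X$ is an infimizer for each $\eps > 0$.

(b) For each $z^* \in C^-\bs\{0\}$ there are $x_n \in X$, $z_n^* \in z^* + C^-$ and $x_n^* \in \partial_{z_n^*}f(x_n)$ with $\dist(x_n,M) \to 0$, $\|z_n^* - z^*\| \to 0$ and $\|x_n^*\| \to 0$.

\noindent If $M$ is convex and weakly compact, they are also equivalent to

(c) $M$ is an infimizer.
\end{corollary}

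{\sc Proof.} (a) $\Rightarrow$ (b): The function $\vp_{f,z^*}$ is bounded below on bounded sets. So, by \eqref{EqInfimizer}, $\sigma_f(0,z^*)$ is finite, and there are $(u_n,v_n) \in \gr f$ with $\dist(u_n,M) \leq 1/n$ and $\sigma_f(0,z^*) - z^*(v_n) < n^{-2}$. Apply theorem \ref{ThmBR} with $\alpha = \beta = 1/n$ for large $n$.

(b) $\Rightarrow$ (a): By \eqref{EqOneSided},
\[
\sigma_f(x_n^*,z_n^*) \leq x_n^*(x_n) - \vp_{f,z^*}(x_n) + \|z_n^* - z^*\|\rho_f(x_n).
\]
Since $x_n$ and $\rho_f(x_n)$ are bounded, $\limsup_n\vp_{f,z^*}(x_n) \leq -\sigma_f(0,z^*)$. This gives \eqref{EqInfimizer} for $M + \eps B_X$.

Clearly, (c) implies (a). Conversely, assume (a), let $M$ be convex and weakly compact, and let $z \in \inf_{x \in X}f(x)$. The union of the values of $f$ over a convex set is convex. Hence there are $(x_n,z_n) \in \gr f$ with $\dist(x_n,M) \to 0$ and $z_n \to z$. The $x_n$ have a weak cluster point $x \in M$. As the graph is weakly closed, $z \in f(x)$. \pend

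The implication (b) $\Rightarrow$ (a) was proven for each weight separately, and this step needs $z_n^* \in z^* + C^-$. In example \ref{ExCoder}, the weights $z_n^*(z) = -\frac12\big((Ez)_{2n} + (Ez)_{2n+1}\big)$ converge in norm to $z_0^*$, and $0 \in \partial_{z_n^*}f(t)$ for all $t \in \R$. Yet $\vp_{f,z_0^*}(t) = |t|$ is minimal only at $t = 0$.

\end{document}
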